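# Permutation-invariant triangulations of the hypercube and the concave envelopes they describe

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the triangulations of $[0,1]^n$ that add no vertices and are invariant under all permutations of the variables. We show that exactly $\binom{n}{\lfloor n/2\rfloor}$ of them are unimodular and that each of these is regular, and we determine the functions of binary variables whose concave envelopes they describe. These functions lie in a cone, larger than the supermodular cone when $n\ge2$, on which the concave envelope equals the Lovász extension plus the value of a matching problem on two paths. Without unimodularity, there are $2^{2^{\Theta(n)}}$ invariant triangulations, $2^{\Theta(n^2)}$ of them are regular, and the smallest has $2^{-\Theta(n)}n!$ simplices.

## 1 Introduction and Motivation

The concave envelope of a function of binary variables is obtained by interpolating the function over some triangulation of the hypercube. Finding this triangulation is hard in general, so explicit envelopes usually come from triangulations that are known in advance. The main example is Kuhn's triangulation $\mathcal K$. It yields the Lovász extension, which is the concave envelope exactly when the function is supermodular [2, 5]. A point is located in $\mathcal K$ by sorting its coordinates, and the names of the variables play no role.

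Tawarmalani, Richard, and Xiong [13] derive many envelopes from $\mathcal K$. In their Theorem 3.18, which concerns the removal of the origin from the hypercube, a second triangulation $\mathcal K^{-0}$ appears. It is also unchanged when the variables are permuted. This leads to the question we study: *which triangulations of the hypercube treat all variables alike, and which envelopes do they describe?*

Of particular interest are the unimodular triangulations, whose simplices all have volume $1/n!$. For these, integer function values produce inequalities with integer coefficients. Kuhn's triangulation is unimodular, whereas $\mathcal K^{-0}$ is not for $n\ge3$. One might expect symmetry and unimodularity together to single out $\mathcal K$. We show that they leave exactly $\binom{n}{\lfloor n/2\rfloor}$ possibilities.

Several lines of work are related.

- For a given symmetric function, Xu, Adams, and Gupte [15] reduce the study of facets to inequalities with sorted coefficients, and Kim, Tawarmalani, and Richard [4] give compact extended formulations.
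- Reiner [12] develops a general theory of regular subdivisions that are invariant under a group.
- All triangulations of the hypercube have been enumerated for $n\le4$; see [1, 10]. We are not aware of an earlier count of the invariant ones for general $n$.
- Wu, He, and Tawarmalani [14] separate the envelopes of functions that are submodular on two opposite facets.
- Mizutani [7] minimizes in polynomial time, for fixed $k$, functions that satisfy the submodular inequality on pairs of sets at distance at least $k$. The negatives of the functions in Section 3 have this property with $k=3$. Our contribution there is therefore the envelope formula and its exact range of validity, rather than polynomial solvability.

In Section 2, we determine the shape of the simplices in an invariant triangulation. In Section 3, we add a matching term to the Lovász extension and characterize, by local inequalities, the functions for which the result is the concave envelope. These functions need not be symmetric. In Section 4, we classify the invariant unimodular triangulations and give, for each of them, the counterpart of the supermodularity condition. In Section 5, we drop unimodularity and estimate the number and the minimum size of invariant triangulations. We conclude in Section 6.

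## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and identify subsets of $[n]$ with vertices of $[0,1]^n$. The *level* of a vertex is its cardinality. Functions $f$ are defined on $\{0,1\}^n$, and $\operatorname{conc}(f)$ is the concave envelope over $[0,1]^n$. The results apply equally to functions on $[0,1]^n$ that are concave-extendable from vertices in the sense of [13].

Triangulations never add vertices. We write $f^{\mathcal T}$ for the interpolation of $f$ over $\mathcal T$, and say that $\mathcal T$ *describes* $\operatorname{conc}(f)$ if $f^{\mathcal T}=\operatorname{conc}(f)$. The subdivision *induced* by $f$ consists of the maximal regions on which $\operatorname{conc}(f)$ is affine. From now on, volumes are multiplied by $n!$.

**Definition 2.1.** *A triangulation of $[0,1]^n$ is invariant if every permutation of the coordinates maps it to itself. It is unimodular if all its $n$-simplices have volume one, and regular if it is induced by some function.*

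We use the following standard facts; see [1].

- Triangulations restrict to faces, and restriction preserves unimodularity.
- For small $\eta$, the subdivision induced by $f+\eta$ is obtained by subdividing each cell induced by $f$ according to $\eta$.
- A *circuit* is a minimal affinely dependent set. Its proper faces are simplices, and it has exactly two triangulations, one for each sign class of its dependence.

For a permutation $\pi$, let $\Delta_\pi=\{x\in[0,1]^n\mid x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$, and write $\Delta$ when $\pi$ is the identity. Define
$$S_k=\{\pi(1),\dots,\pi(k)\},\qquad \lambda_k=x_{\pi(k)}-x_{\pi(k+1)}\qquad(0\le k\le n),$$
where $x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$. On $\Delta_\pi$, we have $x=\sum_k\lambda_kS_k$ and $f^{\mathcal K}(x)=\sum_k\lambda_kf(S_k)$. The vectors $u_k=(1,[k])$, $0\le k\le n$, form a basis of $\mathbb Z^{n+1}$.

We now describe the simplices that can occur. Choose a set of levels, called *breaks*, that contains $0$ and $n$. Consecutive breaks $k<l$ form a *block* of size $l-k$, which is *long* if $l-k\ge2$. Cutting $\{0,\dots,n\}$ between the two ends of each block of size one splits it into intervals, called *runs*.

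**Definition 2.2.** *A block simplex has the following vertices:*

1. *for each long block $(k,l)$, all sets $S$ with $[k]\subset S\subset[l]$ and $|S|=p$, for one level $p\in\{k+1,l-1\}$;*
2. *for each run, one set $[j]$, where $j$ is a break in the run, called its anchor.*

**Lemma 2.3.** *A block simplex is an $n$-simplex. Its volume is a product with one factor for each long block. The factor is $p-k$ if the anchor of the run is at most $k$, and $l-p$ otherwise.*

*Proof.* Express the vectors $(1,S)$ in the basis $(u_k)$. A long block of size $b$ contributes $b$ vertices, so the matrix is block diagonal with one square submatrix for each run. Ordering the blocks of a run outward from its anchor makes this submatrix block triangular.

For a block to the right of the anchor, we subtract $u_k$ and are left with the incidence vectors of the $(p-k)$-subsets of a $b$-set. They form the identity matrix or the all-ones matrix minus the identity, with absolute determinant $1$ or $b-1$. For a block to the left, we subtract $u_l$ and argue in the same way. □

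Call an $n$-simplex of $\mathcal T$ *sorted* if its interior meets the interior of $\Delta$. The sorted simplices cover $\Delta$. If $\mathcal T$ is invariant, each of its $n$-simplices is a permuted copy of a sorted one.

**Theorem 2.4.** *Every sorted simplex of an invariant triangulation is a block simplex. If the triangulation is unimodular, all blocks have size at most two.*

*Proof.* Let $\sigma$ be sorted. Declare $k\in[n-1]$ a break if $x_k\ge x_{k+1}$ throughout $\sigma$. If $k$ is not a break, the hyperplane $x_k=x_{k+1}$ meets the interior of $\sigma$. Exchanging these two coordinates then fixes an interior point of $\sigma$, and so maps $\sigma$ to itself.

Hence $\sigma$ is invariant under all permutations of $\{k+1,\dots,l\}$, for each block $(k,l)$. It follows that, on $\sigma$, each coordinate of a block is at least each coordinate of the next block. Every vertex therefore satisfies $[k]\subseteq S\subseteq[l]$ for some block.

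A long block of size $b$ has a vertex at some level $p$ with $k<p<l$, since otherwise $x_{k+1}=x_{k+2}$ on $\sigma$. The orbit of this vertex has $\binom b{p-k}$ points in an affine space of dimension $b-1$. Hence $p\in\{k+1,l-1\}$. A second such level would place $2b>b+1$ vertices in a face of dimension $b$.

A run with $t$ levels carries at most $t$ vertices, because they lie in a face of dimension $t-1$. As there are $n+1$ vertices in all, it carries exactly $t$. Its long blocks account for $t-1$ of them, which leaves one anchor.

Finally, suppose that a block has size $b\ge3$, and restrict the triangulation to the face between $[k]$ and $[l]$. After complementing variables if necessary, the unit vectors of this $b$-cube span a simplex of the restriction. Exactly one $b$-simplex contains it on the side $\sum x_i\ge1$. That $b$-simplex is therefore invariant, so its last vertex is the all-ones vector. Its volume in the $b$-cube is $b-1\ge2$, and the triangulation is not unimodular. □

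To construct triangulations, we use symmetric functions $\phi(|S|)$. The next lemma is the reduction to sorted coefficients found in [15]. The breaks of a convex sequence $r(0),\dots,r(n)$ are $0$, $n$, and the levels at which its slope increases strictly.

**Lemma 2.5.** *Up to permutation, the affine overestimators of $\phi(|S|)$ are the functions*
$$\ell_r(x)=r(0)+\sum_{i=1}^n\bigl(r(i)-r(i-1)\bigr)x_i$$
*with $r$ convex and $r\ge\phi$. The function $\ell_r$ is tight at $S$ if and only if $r(|S|)=\phi(|S|)$ and $[k]\subseteq S\subseteq[l]$ for some block $(k,l)$ of $r$.*

*Proof.* The coefficients are non-decreasing exactly when $r$ is convex. In that case, the minimum of $\ell_r$ at level $j$ is $r(j)$. It is attained precisely by the sets that select $j$ smallest coefficients. □

## 3 A matching correction to the Lovász extension

By Theorem 2.4, an invariant unimodular triangulation represents the points of $\Delta_\pi$ using only the sets $S_k$ and the sets
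$$T_k=S_{k-1}\cup\{\pi(k+1)\},\qquad 1\le k\le n-1.$$
In this section, we derive an envelope formula from these $2n$ vertices. Let
$$\delta_k=f(S_k)+f(T_k)-f(S_{k-1})-f(S_{k+1}).$$
Supermodularity means that $\delta_k\le0$ for all $k$ and $\pi$. With the convention $c_k=0$ for $k\notin[n-1]$, consider the primal-dual pair
$$\begin{aligned}Q(\delta,\lambda)&=\max\Big\{\sum_k\delta_kc_k\ \Big|\ c\ge0,\ c_{k-1}+c_{k+1}\le\lambda_k\ \ (0\le k\le n)\Big\}\\&=\min\Big\{\sum_k\lambda_ky_k\ \Big|\ y\ge0,\ y_{k-1}+y_{k+1}\ge\delta_k\ \ (1\le k\le n-1)\Big\}.\end{aligned}\tag{1}$$
This is a matching problem with node capacities on two paths, one through the even levels and one through the odd levels. Since $S_k+T_k=S_{k-1}+S_{k+1}$ as vectors, each feasible $c$ gives a convex combination
$$x=\sum_k(\lambda_k+c_k-c_{k-1}-c_{k+1})S_k+\sum_kc_kT_k,\tag{2}$$
whose interpolated value is $f^{\mathcal K}(x)+\sum_k\delta_kc_k$. Below, $S+ij$ abbreviates $S\cup\{i,j\}$.

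**Theorem 3.1.** *For $f:\{0,1\}^n\to\mathbb R$, the following are equivalent.*

1. *For every $\pi$ and every $x\in\Delta_\pi$,*
$$\operatorname{conc}(f)(x)=f^{\mathcal K}(x)+Q(\delta,\lambda).\tag{3}$$
2. *$\operatorname{conc}(f)$ is affine on the segment from $S$ to $T$ whenever $S\subset T$ and $|T\setminus S|\ge3$.*
3. *Whenever $S\subset T$, $i\notin T$, and $|T\setminus S|\ge2$,*
$$f(S+i)+f(T)\le f(S)+f(T+i),\tag{4}$$
*and, for every $S$ and distinct $i,j,k\notin S$,*
$$f(S+i)+f(S+j)+f(S+k)\le2f(S)+f(S+ijk),\tag{5}$$
$$f(S+ij)+f(S+ik)+f(S+jk)\le f(S)+2f(S+ijk).\tag{6}$$

*Proof.* (1 ⇒ 2) Choose $\pi$ so that $S$ and $T$ are among the $S_k$. On the segment, only $\lambda_{|S|}$ and $\lambda_{|T|}$ can be positive. Since $c_k\le\min\{\lambda_{k-1},\lambda_{k+1}\}$, only $c=0$ is feasible.

(2 ⇒ 3) In each inequality, the vertices on the left have the same average as those on the right, counted with multiplicity. This average lies on one of the segments in statement 2. The inequality follows from the concavity of the envelope.

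(3 ⇒ 1) Let $F$ denote the right-hand side of (3). Exchanging $\pi(k)$ and $\pi(k+1)$ leaves $\delta_j$ unchanged for $j\ne k\pm1$, and $\lambda_k=0$ forces $c_{k\pm1}=0$. Hence $F$ is well defined, continuous, and piecewise affine. It agrees with $f$ at the vertices, and $F\le\operatorname{conc}(f)$ by (2). It remains to prove that $F$ is concave.

Fix $x\in\Delta_\pi$ and a componentwise minimal optimal dual solution $y$ of (1). Let $\ell$ be the affine function with $\ell(S_k)=f(S_k)+y_k$ for all $k$. By duality, $\ell\ge F$ on $\Delta_\pi$, with equality at $x$. The slack $s=\ell-f$ satisfies (4)–(6) with the inequalities reversed, and
$$s(S_k)=y_k\ge0,\qquad s(T_k)=y_{k-1}+y_{k+1}-y_k-\delta_k.$$

By minimality, if $y_k>0$, the dual constraint of some $p\in\{k-1,k+1\}$ is tight, and then $\delta_p>0$. Moreover, (4) gives
$$\delta_p+\delta_{p+1}=f(T_p)+f(T_{p+1})-f(S_{p-1})-f(S_{p+2})\le0.$$
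Therefore $\delta_p>0$ implies $y_p=0$ and $s(T_p)\ge0$. It also follows that, for each $k$, one of the following holds:

- (a) $s(S_k)=0$;
- (b) $s(S_{k-1})=s(T_{k-1})=0$;
- (c) $s(S_{k+1})=s(T_{k+1})=0$.

Let $\pi'$ be obtained by exchanging $a=\pi(k)$ and $b=\pi(k+1)$. We claim that $\ell\ge F$ on $\Delta_{\pi'}$. There, $F$ is the value of a combination (2) in which $c_j>0$ only when the corresponding weight is positive. It suffices to show that $s\ge0$ at the vertices used. The only ones not yet treated are
$$T_k,\qquad U=S_{k-2}\cup\{b\}\ \ (\text{if }k\ge2),\qquad W=S_{k+2}\setminus\{a\}\ \ (\text{if }k\le n-2).$$

In case (a), $s(T_k)\ge0$ by dual feasibility, and (4) gives
$$s(U)+s(S_k)\ge y_{k-2}+y_{k+1},\qquad s(S_k)+s(W)\ge y_{k-1}+y_{k+2}.$$
In case (b), inequalities (4) and (5) give
$$s(T_{k-1})+s(T_k)\ge y_{k-2}+y_{k+1},\qquad s(T_{k-1})+s(W)\ge y_{k-2}+y_{k+2},$$
$$s(S_{k-1})+s(T_{k-1})+s(U)\ge2y_{k-2}+y_{k+1}.$$
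In case (c), inequalities (4) and (6) give
$$s(T_k)+s(T_{k+1})\ge y_{k-1}+y_{k+2},\qquad s(U)+s(T_{k+1})\ge y_{k-2}+y_{k+2},$$
$$s(S_{k+1})+s(T_{k+1})+s(W)\ge y_{k-1}+2y_{k+2}.$$
In each case the slacks at $T_k$, $U$, and $W$ are nonnegative, which proves the claim.

Now take a segment in the hypercube each of whose points lies on at most one hyperplane $x_i=x_j$. By the claim, $F$ has a tight local affine overestimator at each point of the segment, and so it is concave along the segment. Such segments are dense, and concavity of $F$ follows by continuity. □

**Remark 3.2.** Formula (3) can be evaluated with $2n$ values of $f$ and $O(n\log n)$ arithmetic operations and comparisons. Consider one path, with nodes $0,\dots,m$, capacities $\lambda_0,\dots,\lambda_m$, and edge weights $d_1,\dots,d_m$. Let $V_j(t)$ be the optimal value on the first $j$ edges when node $j$ has capacity $t$. Then $V_0=0$ and
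$$V_j(t)=\max\bigl\{d_jc+V_{j-1}(\lambda_{j-1}-c)\ \big|\ 0\le c\le\min\{t,\lambda_{j-1}\}\bigr\}.\tag{7}$$
The pieces of the concave function $V_j$ on $[0,\lambda_j]$ thus arise from those of $V_{j-1}$ on $[0,\lambda_{j-1}]$ as follows. Reverse their order, replace each slope $\theta$ by $d_j-\theta$, and discard the nonpositive slopes. Then cut the list to total length $\lambda_j$, or pad it with slope zero. Each step creates at most one piece, so a double-ended list with a common sign and offset for the slopes does this in linear total time. □

**Example 3.3.** Let $f(x)=\sum_{i<j}q_{ij}x_ix_j$, where $q_{ij}=q_{ji}$. Conditions (4)–(6) hold exactly when $q_{ij}+q_{ik}\ge0$ for all distinct $i,j,k$. This allows negative coefficients on a matching. The envelope is then
$$\sum_{i<j}q_{ij}\min\{x_i,x_j\}+Q(\delta,\lambda),\qquad\delta_k=-q_{\pi(k)\pi(k+1)}.$$
For instance, no switching of variables makes $x_1x_3+x_2x_3-x_1x_2$ supermodular. At the center of the cube, (3) gives $1/2$, whereas relaxing each term separately gives $1$. □

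## 4 Invariant unimodular triangulations

We first classify certain triangulations of an orthant, and then reduce the problem on the hypercube to them.

Let $v_0,\dots,v_m$ be the unit vectors of $\mathbb R^{m+1}$ and let $g_j=v_{j-1}+v_j$. A *path fan* is a triangulation of $\mathbb R^{m+1}_+$ into simplicial cones whose rays are exactly those of the $v_j$ and the $g_j$. It gives each $\lambda\ge0$ a unique *representation*
$$\lambda=\sum_jc_jg_j+\sum_j\mu_jv_j,\qquad c,\mu\ge0,\tag{8}$$
that is supported on one of its cones.

For $d\in\mathbb R^m$, put
$$\theta_{r,j}=d_j-d_{j-1}+\dots\pm d_{r+1}\quad(r<j),\qquad\theta_{j,j}=0.$$
Call $d$ *generic* if $\theta_{r,j}\neq0$ for all $r<j$. Consider maximizing $\sum_jd_jc_j$ subject to (8). In any basis, the chosen edges $g_j$ split the path into subpaths, and the basis contains exactly one $v_r$ from each subpath. The reduced costs of nonbasic variables are of the form $\pm\theta_{r,j}$ with $r<j$. For generic $d>0$, the optimal solutions are therefore unique, and the optimal bases form a path fan $\mathcal F(d)$.

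Call an integer sequence $(a_1,\dots,a_m)$ *admissible* if $a_1=1$ and $1\le a_{j+1}\le a_j+1$. Such a sequence defines ordered lists. We set $\Lambda_0=(0)$, and we let $\Lambda_j$ consist of $j$ followed by the first $a_j$ entries of $\Lambda_{j-1}$ in reverse order. The sign conditions below resemble those of Cambrian fans [11], although we do not use that theory.

**Lemma 4.1.** *Path fans are in bijection with admissible sequences, and each is $\mathcal F(d)$ for some generic $d>0$. For arbitrary $d\in\mathbb R^m$, the representations in the fan of $(a_j)$ are optimal for all $\lambda\ge0$ if and only if, for $j=1,\dots,m$,*
$$\theta_{r,j}\ge0\ \text{ for the first }a_j\text{ entries }r\text{ of }\Lambda_{j-1},\qquad\theta_{r,j}\le0\ \text{ for its other entries.}\tag{9}$$

*Proof.* Each maximal cone contains $\rho_r=\{v_r,g_{r+1},\dots,g_m\}$ among its generators for exactly one $r$, which we call its *root*. On a cone of $\mathcal F(d)$ with root $r$, the dual price of node $m$ is $\theta_{r,m}$. We prove the first sentence of the lemma by induction on $m$, together with the following assertions for generic $d>0$.

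- (i) $\mathcal F(d)$ is the fan of $(a_j)$ if and only if (9) holds. In that case, $\Lambda_m$ lists its roots in increasing order of $\theta_{r,m}$.
- (ii) If $0<\lambda_0<\dots<\lambda_m$, the slopes of $V_m$ on $(0,\lambda_m)$ are exactly the numbers $\theta_{r,m}$ with $r\in\Lambda_m$.

The case $m=0$ is trivial. Let $\mathcal F$ be a path fan with $m+1$ edges, and write $g=g_{m+1}$ and $v=v_{m+1}$. By induction, its restriction to $\lambda_{m+1}=0$ is $\mathcal F'=\mathcal F(d)$. Say that a cone of $\mathcal F'$ *accepts* $g$, or $v$, if adding that vector gives a cone of $\mathcal F$. Each maximal cone of $\mathcal F'$ accepts exactly one of the two. Since $z+tg=(z+tv_m)+tv$ and representations are unique, we have:

(∗) If $z$ lies in a cone that accepts $g$ and $t>0$, then $z+tv_m$ lies in no cone that accepts $v$.

*The choice depends only on the root.* The span of $\rho_r$ contains $v_m$. Applying (∗) to a relative interior point and a small $t$ shows that the cone of $\rho_r$ cannot accept both vectors. Let $A$ be the set of roots whose maximal cones accept $g$. The roots of $\mathcal F$ are then $A\cup\{m+1\}$. Also $m\in A$, because the ray of $g$ prevents $v_m$ and $v$ from generating a cone of $\mathcal F$.

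*The set $A$ is an initial segment of $\Lambda_m$.* Take $\lambda$ as in (ii) and let its last coordinate grow from $0$ to $\lambda_m$. By (ii) and the concavity of $V_m$, the point visits maximal cones with every root, in decreasing order of $\theta_{r,m}$. By (∗), once it meets a root in $A$, all later roots are in $A$.

*The pair $(\mathcal F',A)$ determines $\mathcal F$.* Suppose that $\mathcal G$ has the same pair, and that some point has different representations $z+cg+\mu v$ in $\mathcal F$ and $z'+c'g+\mu'v$ in $\mathcal G$. Here $z$ and $z'$ are represented in $\mathcal F'$. If $c=c'$, the representations coincide, so by symmetry assume $c>c'$. Then $c>0$, $\mu'>0$, and $z'=z+(c-c')v_m$. Take a maximal cone of $\mathcal F'$ that contains $(z+z')/2$. If it accepts $v$, then (∗) fails in $\mathcal F$. If it accepts $g$, then (∗) fails in $\mathcal G$.

*Every nonempty initial segment occurs.* By dual feasibility, the fan $\mathcal F(d,d_{m+1})$ has $A=\{r\in\Lambda_m\mid\theta_{r,m}<d_{m+1}\}$. The numbers $\theta_{r,m}$ are distinct and the first is zero. A suitable generic $d_{m+1}>0$ therefore produces any nonempty initial segment.

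Setting $a_{m+1}=|A|$ now extends the bijection and shows that $\mathcal F$ has the required form. Assertion (i) follows from $\theta_{r,m+1}=d_{m+1}-\theta_{r,m}$. Assertion (ii) follows from (7), since no piece is cut when $\lambda_{m+1}>\lambda_m$.

Finally, let $d$ be arbitrary and write the given fan as $\mathcal F(d^0)$. Optimality of its representations and condition (9) each define a closed convex cone of nonnegative weights that contains $d^0$. By (i), the two cones contain the same generic positive vectors. Applying this to $d+\varepsilon d^0$ and letting $\varepsilon\downarrow0$ shows that they are equal. □

Let $P\subseteq[n-1]$ contain no two consecutive integers. Form the graph $G_P$ whose nodes are the levels outside $P$ and whose edges are $\{p-1,p+1\}$ for $p\in P$. Its components are paths, possibly with no edges.

**Theorem 4.2.** *The invariant unimodular triangulations of $[0,1]^n$ are in bijection with the choices of such a set $P$ and of one path fan for each component of $G_P$. All of them are regular, and their number is*
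$$\binom n{\lfloor n/2\rfloor}.$$
*The barycentric coordinates of $x\in\Delta_\pi$ are given by (2), where $c_k=0$ for $k\notin P$, and $(c_p)_{p\in P}$ is read from the representation (8) of $(\lambda_k)_{k\notin P}$.*

*Proof.* Let $\mathcal T$ be invariant and unimodular, and take $\pi$ to be the identity. The square with vertices $S_{p-1},S_p,T_p,S_{p+1}$ is cut by one of its diagonals. Let $P$ be the set of levels $p$ for which this diagonal is $S_pT_p$. By Theorem 2.4, a sorted simplex has its vertices among the $S_k$ and the $T_k$. If it contains $T_p$, then $(p-1,p+1)$ is a block, so it also contains $S_p$, and $p\in P$.

The set $P$ has no consecutive elements. Otherwise, restricting to a three-dimensional face, we may assume $n=3$ and $P=\{1,2\}$. A sorted simplex would contain at most one vertex from each of the pairs $\{S_0,S_2\}$, $\{S_1,S_3\}$, and $\{T_1,T_2\}$, although it needs four vertices.

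In the basis $(u_k)$, the vertex $T_p$ is $u_{p-1}+u_{p+1}-u_p$. For $p\in P$, the only available vertices with a nonzero $u_p$-coordinate are thus $S_p$ and $T_p$. Hence every sorted simplex contains $S_p$.

Now delete the coordinates indexed by $P$. The vertex $T_p$ becomes $u_{p-1}+u_{p+1}$, and the sorted simplices become simplicial cones whose union is the orthant on the nodes of $G_P$. Two representations of one point would lift, after adding large multiples of the vectors $u_p$, to two barycentric representations in $\mathcal T$. The cones therefore form a triangulation. Each $u_{p-1}+u_{p+1}$ spans one of its rays, since $S_{p-1}S_{p+1}$ is not an edge of $\mathcal T$.

This triangulation restricts to a path fan on each component of $G_P$. The restrictions determine it, because a representation splits into one representation for each component. They therefore determine the sorted simplices, and hence $\mathcal T$. The combination (2) in the statement is supported on a simplex of $\mathcal T$, so it gives the barycentric coordinates.

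Conversely, choose $P$ and the fans. By Lemma 4.1, the fans come from generic positive weights $(d_p)_{p\in P}$. Set $d_k=-L$ for $k\in[n-1]\setminus P$, with $L$ large, and choose $\phi$ with
$$2\phi(k)-\phi(k-1)-\phi(k+1)=d_k.\tag{10}$$
Pick a maximal cone in each fan, and let $y$ be the associated dual solution, extended by $y_p=0$ on $P$. The sequence $r=\phi+y$ is strictly convex at each $k\in[n-1]\setminus P$. At $p\in P$ its slope increases by $y_{p-1}+y_{p+1}-d_p\ge0$, which is zero exactly when the edge of $p$ is basic.

By Lemma 2.5, $\ell_r$ is tight exactly at $S_p$ for $p\in P$, at $S_k$ for the basic nodes $k$, and at $T_p$ for the basic edges. These vertices form a block simplex with blocks of size at most two, which has volume one. By (2), the simplices so obtained are sorted and cover $\Delta$. Their permuted copies are therefore all the cells induced by $\phi(|S|)$. This gives a regular, invariant, unimodular triangulation with the chosen data.

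It remains to count. A choice of $P$ is a partition of $\{0,\dots,n\}$ into consecutive intervals of odd sizes $2m_1+1,\dots,2m_q+1$, where $m_i$ is the number of edges of the $i$th path. An admissible sequence of length $m$ records the heights reached by the up-steps of a Dyck path of length $2m$. Concatenate the $q$ Dyck paths, inserting one up-step between consecutive ones. The result is a walk of $n$ steps $\pm1$ that starts at zero and never becomes negative.

Every such walk arises exactly once, as one sees by cutting it at the last departure from each height below its final height. By the reflection principle, there are $\binom n{\lfloor n/2\rfloor}$ such walks. □

The choice $P=\emptyset$ gives Kuhn's triangulation. In that case, the next result reduces to the supermodularity criterion of [5] and [13, Theorem 3.3].

**Corollary 4.3.** *An invariant unimodular triangulation $\mathcal T$ describes $\operatorname{conc}(f)$ if and only if $f$ satisfies (4)–(6) and, for every permutation, $\delta_k\le0$ for $k\notin P$ and the weights $(\delta_p)_{p\in P}$ satisfy (9) on each path.*

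*Proof.* The function $f^{\mathcal T}$ is affine on the segments in statement 2 of Theorem 3.1, because $c=0$ there. Thus (4)–(6) are necessary. When they hold, (3) shows that $f^{\mathcal T}=\operatorname{conc}(f)$ exactly when the vector $c$ of Theorem 4.2 is always optimal in (1).

For $k\notin P$, optimality at $\lambda_{k-1}=\lambda_{k+1}=1/2$ forces $\delta_k\le0$. Given these inequalities, (1) splits into the paths of $G_P$, and Lemma 4.1 applies. □

**Corollary 4.4.** *The concave envelope of $\phi(|S|)$ is described by an invariant unimodular triangulation if and only if $\phi$ lies on or below its chord on every interval $\{k,\dots,k+3\}$.*

*Proof.* With $d$ defined by (10), the chord condition reads $2d_k+d_{k+1}\le0$ and $d_k+2d_{k+1}\le0$. These are (5) and (6), so they are necessary.

Conversely, they imply that any two or three consecutive $d_k$ have a nonpositive sum, which gives (4). In particular, $P=\{k\mid d_k>0\}$ has no consecutive elements. Take the fans of a sufficiently small generic perturbation of $(d_p)_{p\in P}$ and apply Corollary 4.3. □

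**Example 4.5.** For $n=4$ there are six triangulations. One is $\mathcal K$. Three have $P=\{p\}$ and $c_p=\min\{\lambda_{p-1},\lambda_{p+1}\}$. The other two have $P=\{1,3\}$. In one of them,
$$c_1=\min\{\lambda_0,\lambda_2\},\qquad c_3=\min\{\lambda_4,\lambda_2-c_1\},$$
and the other is its mirror image. The former describes $\operatorname{conc}(f)$ exactly when (4)–(6) hold and $\delta_1\ge\delta_3\ge0\ge\delta_2$ for every permutation. □

## 5 Invariant triangulations that are not unimodular

We now allow larger simplices, such as those of $\mathcal K^{-0}$. The following observation lets us restrict constructions to convenient dimensions. Given an invariant triangulation of $[0,1]^n$, copy it onto each facet $x_i=0$ of $[0,1]^{n+1}$. The copies agree on intersections by invariance, and we cone them from the all-ones vertex. This operation is injective, preserves invariance, and multiplies the number of simplices by $n+1$. It also preserves regularity: average an inducing function over all permutations, and give the new level a large value.

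We first consider size. Without symmetry, Orden and Santos [9] construct triangulations with $O(0.816^nn!)$ simplices, while the lower bound of [3] is only $2^{O(n)}\sqrt{n!}$. Under symmetry, the full factorial cannot be avoided.

**Theorem 5.1.** *The minimum number of $n$-simplices in an invariant triangulation of $[0,1]^n$ lies between $(1/4)^{n/5}\,n!$ and $(2/3)^{\lfloor(n+1)/5\rfloor}\,n!$.*

*Proof.* We have $b-1\le4^{b/5}$ for all integers $b\ge2$. By Lemma 2.3 and Theorem 2.4, each simplex has volume at most $4^{n/5}$. This gives the lower bound.

For the upper bound, we assume $n+1=5m$ and repeat a triangulation of the 4-cube with 16 simplices, as in [6]. Split the levels into $m$ groups of five, and let $\phi$ take the values $(3,0,2,0,3)$ on each group. On each group, let $r$ be one of
$$(3,0,2,4,6),\qquad(3,\tfrac52,2,\tfrac32,3),$$
or the reversal of one of them. Add to $\phi$ and to all the sequences $r$ one convex sequence that is affine on each group and has large slope increases at the ends of the groups.

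By Lemma 2.5, the $4^m$ choices of $r$ give block simplices, in distinct orbits, that are cells induced by $\phi(|S|)$. Each has $m$ long blocks, all of size three, and hence $n!/6^m$ permuted copies. The four choices in a group contribute volume factors $1,1,2,2$. The total volume is therefore $n!$, so there are no other cells. Their number is $(4/6)^mn!$. □

We next show that the regularity assertion of Theorem 4.2 fails for almost all invariant triangulations.

**Theorem 5.2.** *Let $n\ge8$ and $m=\lfloor n/8\rfloor$. Let $I_n$ be the number of invariant triangulations of $[0,1]^n$, and let $R_n$ be the number of regular ones among them. Then*
$$2^{2^m}\le I_n\le2^{4^n},\qquad2^{m(m-1)/2}\le R_n\le(8^n+1)^{n+1}.$$

*Proof.* A block simplex is determined by its breaks and the levels of its vertices, so there are at most $4^n$ of them. With Theorem 2.4, this bounds $I_n$ from above.

By averaging, a regular invariant triangulation is induced by a symmetric function $\phi(|S|)$, and hence by an open set of them. Whether a given block simplex is a cell depends on the signs of at most $2^n$ linear forms in $\phi$. Thus $R_n$ is at most the number of regions of $8^n$ hyperplanes in $\mathbb R^{n+1}$, which gives its upper bound.

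For the lower bounds, we may assume $n=8m$. Consider the following sequences.

| level | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\psi$ | 11 | 9 | 5 | 2 | 4 | 2 | 5 | 9 | 11 |
| $r^0$ | 12 | 9 | 6 | 5 | 4 | 3 | 6 | 9 | 12 |
| $r^1$ | 12 | 9 | 6 | 3 | 4 | 5 | 6 | 9 | 12 |

Let $\phi$ consist of $m$ copies of $\psi$ that share their endpoints, with the values at $0$ and $n$ raised to $12$. For $\omega\in\{0,1\}^m$, let $r^\omega$ consist of $r^{\omega_1},\dots,r^{\omega_m}$ in the same way. Add $L\sum_{j=1}^{m-1}(k-8j)^+$, with $L$ large, to all these sequences. Each $r^\omega$ is then convex and dominates $\phi$.

*Each $r^\omega$ gives a circuit.* Within a copy, the breaks are $0,2,5,8$ for $r^0$ and $0,3,6,8$ for $r^1$, and the levels $1,4,7$ are tight. The only other tight levels are $0$ and $n$. By Lemma 2.5, the cell $Z_\omega$ of $r^\omega$ is spanned by a block simplex anchored at $0$ and one more vertex, $[n]$.

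The tight vertices inside a block $(k,l)$ have their barycenter strictly between $[k]$ and $[l]$. Eliminating the intermediate breaks from these relations gives an affine dependence that involves all $n+2$ vertices. Hence they form a full-dimensional circuit. Different $\omega$ give different orbits, because the sorted coefficients of the supporting functions differ.

*Generic perturbations of $\phi$ induce triangulations.* Call $p$ *exposed* in $[k,l]$ if $k<p<l$ and some affine function that dominates $\phi$ on this interval is tight at $p$. A level is not exposed exactly when it lies strictly below a chord within the interval, and this persists under small perturbations.

For large $L$, an interval with a multiple of $8$ in its interior has no exposed level. Within a copy, whether the end values are $11$ or $12$, we have the following.

- Each of the levels $2,3,5,6$ lies strictly below the chord of its neighbors.
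- Level $1$ lies strictly below the chord from $0$ to $4$.
- Level $4$ lies strictly below the chord from $2$ to $6$.
- Level $7$ lies strictly below the chord from $4$ to $8$.

Thus, for all $\phi'$ near $\phi$, each interval $[k,l]$ has at most one exposed level, and that level is $k+1$ or $l-1$.

Consider a full-dimensional cell induced by $\phi'$, described as in Lemma 2.5. Full dimension requires a tight level inside each long block. Such a level is exposed, so it is unique and carries as many vertices as the size of the block. Full dimension then requires a tight break in each run, so the cell contains a block simplex. Any further vertex is a break $[j]$ at a new level, which makes $\phi'(j)$ a prescribed linear combination of other values of $\phi'$. Outside finitely many hyperplanes, $\phi'$ therefore induces an invariant triangulation.

*Lower bound on $I_n$.* We use the standard device of retriangulating cells independently. Fix one of the triangulations just obtained. It refines the subdivision induced by $\phi$. Since the proper faces of $Z_\omega$ are simplices, we may use either triangulation of $Z_\omega$ without affecting any other cell.

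A permutation that preserves $Z_\omega$ fixes the origin, so it preserves each sign class of the circuit. Each choice therefore extends consistently to the orbit of $Z_\omega$. The $2^m$ independent choices give $I_n\ge2^{2^m}$.

*Lower bound on $R_n$.* Let the perturbation $\eta$ be supported on the levels congruent to $1,4,7$ modulo $8$. Interpolate $\eta$ affinely on the block simplex in $Z_\omega$. The value of the interpolant at $[8j]$ depends only on $\omega_1,\dots,\omega_j$, and we denote it by $E_{\omega_1\dots\omega_j}$. For small $\eta$, the block simplex is a cell induced by $\phi+\eta$ exactly when $E_\omega>0$.

The values of the interpolant at the sets $[k]$ are affine in $k$ on each block. Passing through the three blocks of the $j$th copy gives, for each word $w$ of length $j-1$,
$$E_{w0}=\beta_{j0}-\tfrac14E_w,\qquad E_{w1}=\beta_{j1}-4E_w,$$
starting from the value $0$ for the empty word. With levels numbered within the copy,
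$$\beta_{j0}=\tfrac12\eta_1-\tfrac34\eta_4+\tfrac32\eta_7,\qquad\beta_{j1}=6\eta_1-3\eta_4+2\eta_7.$$
These two forms are independent, so the $2m$ numbers $\beta_{ji}$ can be chosen freely.

We finish with the classical counting argument for threshold functions; see [8]. Let $N_j$ be the number of sign vectors without zeros attained by $(E_w)_{w\in\{0,1\}^j}$. Take one of them for words of length $j-1\ge1$. The $E_w$ are distinct linear forms in $\beta$, so we may assume that their values are distinct.

Setting $\beta_{j0}=0$ records this sign vector, negated, in the numbers $E_{w0}$. Varying $\beta_{j1}$ gives $2^{j-1}+1$ sign vectors for the numbers $E_{w1}$. Hence $N_j\ge2^{j-1}N_{j-1}$, and $N_m\ge2^{m(m-1)/2}$.

For each sign vector, scale $\eta$ down and move $\phi+\eta$ slightly off the exceptional hyperplanes. The strict inequalities persist, so distinct sign vectors give distinct regular invariant triangulations. □

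## 6 Conclusion

We studied the triangulations of the hypercube that add no vertices and are invariant under permutations of the variables. We listed the $\binom n{\lfloor n/2\rfloor}$ unimodular ones and characterized the functions whose concave envelopes each of them describes. All these envelopes are instances of one formula, which adds a path matching problem to the Lovász extension and is valid exactly under inequalities (4)–(6).

Without unimodularity, the number of invariant triangulations is doubly exponential in $n$, and only $2^{\Theta(n^2)}$ of them are induced by a function. We have not determined the constants in the exponents of Theorems 5.1 and 5.2, nor the smallest dimension in which an invariant triangulation fails to be regular.
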